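# The Price of an Ensemble: Bagged Search, Maximal Chaos, and a Polynomial Information Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Picking the best of $N$ backtests inflates the squared $t$-statistic of the winner by about $2\log N$. *The Axiomatic Trader* (Li, 2026) charges this amount to an information budget and asserts that averaging over perturbations of the training set adds nothing to the charge. We determine what the averaging costs. First, in a market that satisfies all five of Li's axioms, the average of the winners on random half-samples has a charge of at least order $N^{1/3}\log N$. For subsamples that keep a fraction $p$ of the data, the exponent is $\gamma=(1-p)/(1+p)$. Second, no library has a larger exponent, whatever its correlations and true Sharpe ratios. This follows from our main theorem, a sharp bound on disorder chaos. In any unit-variance Gaussian field whose centred part has expected maximum $W$, two perturbed maximisers have conditional mean overlap at least $p\exp(-(\sqrt\gamma\,W+O(1))^2/2)$ with high probability. Independent variables attain the exponent. Third, we correct the budget. A budget of $L$ nats pays for $e^{L/2}$ candidates in a single search, and for $L^{3+o(1)}$ when the search is bagged on half-samples.

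## 1. Introduction

### 1.1 The question

A researcher has $N$ trading rules and does not trust the one that wins her backtest. She reruns the comparison on many random halves of the history and holds the average of the winners. How much should she subtract from that portfolio's in-sample Sharpe ratio?

Li [1] gives an answer in two steps. Theorem 7.4 of that paper prices a single search on $n$ independent periods at the haircut $\sqrt{2\log N/n}$. With a Sharpe ceiling $\rho$, the search is therefore affordable when $2\log N\lesssim\rho^2n$. Proposition 9.4 then assigns an ensemble over subsamples, leave-one-out samples or seeds the same $\log N$ as one of its members. Ensembling enters the canonical form on this ground, and Li singles it out as the rule that established practice lacks.

The second step is valid for mean profit, which is linear in the portfolio. A Sharpe ratio is not linear. The ensemble keeps the spurious mean of its members and diversifies away their volatility. Its price thus depends on *how much the members of a bagged search can disagree*, and we find the exact exponent of that disagreement.

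### 1.2 The answer in its precise form

Call the squared optimism of the $t$-statistic the *charge*. Let each of $m$ members see a fraction $p$ of the data, and put $\gamma=(1-p)/(1+p)$. The table gives worst cases over libraries of $N$ candidates, with enough blocks to subsample.

| Design question | Answer | Source |
|---|---|---|
| What does a large ensemble cost? | $N^{\gamma+o(1)}$ | Thms. 4.2, 6.2 |
| What does one with $m\le N^\gamma$ members cost? | order $m\log N$ | Thms. 4.2, 6.2 |
| How many candidates does a budget $L$ buy? | $L^{1/\gamma+o(1)}$ | Cor. 6.3 |
| When is the cost still $O(\log N)$? | when $1-p=O(1/\log N)$ | Cor. 6.4 |
| How much can averaging multiply the true Sharpe ratio? | $N^{\gamma/2+o(1)}$ | Cor. 6.5 |

### 1.3 Contributions

1. **A counterexample inside the axioms** (Theorem 4.2). Ordinary subsampling of an ordinary search turns a logarithmic charge into a polynomial one.

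2. **A sharp floor on the overlap of Gaussian maximisers** (Theorem 5.1). This is the main result. It is free of the dimension and uniform in $p$. It allows arbitrary means and correlations of either sign, and it holds for typical data as well as on average.

3. **The corrected budget** (§6), with matching upper and lower exponents.

### 1.4 The shape of the paper

Section 3 fixes the model. Section 4 proves that the ensemble has a price, and §5 that independent candidates pay the highest one. Section 6 returns to the budget, and §7 says what is left open. The proofs are in Appendix A.

## 2. Related work

**Backtest overfitting.** The logarithmic haircut is that of the deflated Sharpe ratio [2], and Russo and Zou [3] extend it to adaptive selection. Recent work refines the bias of a single winner under correlation [4, 5]. In particular, Biau [4] uses the squared Gaussian width, our $W^2$, as the dimension of a search. The closest precedent in finance is Novy-Marx [6], who shows that combining the best $k$ of $N$ signals is nearly as biased as choosing the best of $N^k$. His mechanism is the one at work here. But there the researcher chooses $k$, whereas in a bagged search the data and the library decide how many signals are effectively combined.

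**Bagging.** The procedure is Breiman's [7], and its subsampled form is studied in [8]. Soloff, Barber and Willett [9] prove that bagging stabilises any bounded algorithm. That bounds the movement of the ensemble from above. A Sharpe ratio divides by the norm of the ensemble, and so requires a lower bound.

**Noise stability and chaos.** For *independent* Gaussians, the probability that two $p$-correlated copies share their maximiser is known to be $N^{-\gamma+o(1)}$ [10, 11]. We claim no novelty for that exponent. Theorem 4.2 carries it to finite subsampling and to Sharpe units.

For general fields, Chatterjee [12] identifies the variance of the maximum with the integral over $p$ of the expected overlap. He also develops interpolation bounds for the overlap and tests them on the independent case, the random energy model [13]. Ding, Eldan and Zhai [14, Theorem 1.8] bound the variance of the maximum of a centred unit-variance field below by $c/W^2$. With a Hermite expansion, these results give an expected overlap of at least $cW^{-2}p^{CW^2}$ for $W\ge1$, with an unspecified constant $C$. This is the best general lower bound we can extract from the literature. Theorem 5.1 gives the optimal exponent at every $p$, and does so with high probability.

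Two ideas in our proof have precedents. Shifting the disorder along a data-dependent field vector is used in [14]. Planting a solution without changing the typical behaviour of the instance is a standard device for random constraint problems [15].

## 3. The objects

We use a Gaussian model of the ranking statistic, as Theorem 7.4 (i) of [1] does. Periods are independent, so the effective sample is $n$. The history consists of $B$ blocks of $b$ periods, and $n=Bb$.

**Definition 3.1 (Library).** A library consists of unit vectors $v_1,\dots,v_N\in\mathbb R^D$ and true per-period Sharpe ratios $\mu_1,\dots,\mu_N$, with $N\ge2$. The profit of candidate $i$ on block $j$ is $b\mu_i+\sqrt b\,\langle v_i,G_j\rangle$, where $G_1,\dots,G_B$ are independent standard Gaussian vectors.

Every correlation matrix is of the form $\langle v_i,v_j\rangle$. Write
$$z=\frac1{\sqrt B}\sum_jG_j,\qquad W=\mathbb E\max_i\langle v_i,z\rangle\le\sqrt{2\log N}.$$
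The backtest mean of candidate $i$ is $\mu_i+\langle v_i,z\rangle/\sqrt n$.

Fix a subsample size $k=pB$ with $1\le k<B$. Throughout,
$$r=\sqrt p,\qquad s=\sqrt{1-p},\qquad \gamma=\frac{1-p}{1+p},\qquad \omega=\sqrt\gamma\,W.$$
Put $\theta_i=\sqrt{pn}\,\mu_i$ and
$$h(x)=\max_i\{\theta_i+\langle v_i,x\rangle\}.$$
Let $T(x)$ be the least maximising index, and $v(x)=v_{T(x)}$. The function $h$ is convex and $1$-Lipschitz. The vector $v(x)$ is a subgradient of $h$ everywhere, and its gradient almost everywhere.

**Definition 3.2 (Bagged search).** Draw $I_1,\dots,I_m$ independently and uniformly among the $k$-subsets of blocks, independently of the data. Put $x_I=k^{-1/2}\sum_{j\in I}G_j$. Member $l$ selects $T(x_{I_l})$, the candidate with the largest profit on its blocks. The ensemble holds the members in equal weights. Its exposure and its true mean are
$$\bar w=\frac1m\sum_l v(x_{I_l}),\qquad \bar\mu=\frac1m\sum_l\mu_{T(x_{I_l})}.$$

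The ensemble has volatility $|\bar w|$ and true Sharpe ratio $\bar\mu/|\bar w|$. Its backtest Sharpe ratio exceeds the true one by $t/\sqrt n$, where
$$t=\frac{\langle\bar w,z\rangle}{|\bar w|},$$
with $t=0$ if $\bar w=0$. We call $t^2$ the **charge**. It is the quantity that $2\log N$ stands for in the budget of [1]. We call $|\bar w|^{-2}$ the **breadth**: it is the number of independent rules whose average would have the same volatility.

**Lemma 3.3 (Breadth multiplies the charge).**

(i) For every library, with probability at least $1-\delta$,
$$|\langle\bar w,z\rangle|\le W+\sqrt{2\log(2/\delta)}.$$

(ii) If all $\mu_i$ are equal, then $\mathbb E(\langle\bar w,z\rangle-rW)^2\le1$.

So on a library with no edge, $t=(rW+O_P(1))\sqrt{\text{breadth}}$. It remains to find how large the breadth can be.

## 4. An ensemble spends polynomially

**Example 4.1 (The empty market).** Let the features $X_u\sim N(0,I_N)$ and the returns $Y_u$, which are fair signs, be independent of each other and across periods. Candidate $i$ holds the position $X_{u,i}$. The profit vectors $X_uY_u$ are independent standard Gaussians, so $v_i=e_i$ and $\mu_i=0$. With a single latent state, this market satisfies the five axioms of [1] at $\varepsilon_0=0$, $\Lambda=1$, $\ell=1$ and every $\rho>0$.

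**Theorem 4.2 (The charge of a bagged search).** In Example 4.1, suppose that $k\ge\log^2N$. Then
$$\mathbb E|\bar w|^2\le\frac1m+4N^{-\gamma}.$$
For each $\delta\in(0,1)$, once $p\log N$ exceeds a constant depending on $\delta$, with probability at least $1-\delta$ we have $t>0$ and
$$\boxed{\,t^2\ \ge\ \frac{\delta p}{10}\,\min(m,N^\gamma)\,\log N.\,}$$

Up to a constant, each member costs a whole new search until there are $N^\gamma$ of them. For fixed $p$, no constant multiple of the single-search haircut remains valid as $m$ and $N$ grow.

The effect is visible at moderate sizes. Take $N=1000$ and $p=1/2$, with many members and blocks. The numerator of $t$ has mean $2.29$. By (A.1), the root mean square of its denominator is at most $0.40$. The ratio of these numbers exceeds $5.7$, while the haircut removes $\sqrt{2\log N}=3.72$.

**Remark 4.3 (What fails and what survives).** The theorem contradicts the search clause of Proposition 9.4 of [1] in the units in which the budget is spent, those of the deployed rule's own volatility. That proposition's identity for the covariance trace is linear and is unaffected. So is the PAC-Bayes bound of its Theorem 7.5. Experiment 4 of [1] scores its ensemble out of fold, and is not an instance of our example.

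Estimating the volatility does not repair the haircut. In Example 4.1, $\bar w$ has at most $m$ nonzero coordinates. When $n\ge Cm\log N$, the restricted isometry property [16] bounds the sample variance of every such portfolio by twice its true variance, with probability tending to one.

## 5. No library is more chaotic than an independent one

Correlated candidates might do worse than independent ones. Different members could select negatively correlated rules, whose exposures would cancel in the average. We show that this cannot raise the exponent.

Conditionally on $z$, each $x_I$ has the law of $rz+sg$, with $g$ standard Gaussian. Define the **limiting ensemble**
$$w_p(z)=\mathbb E_g\,v(rz+sg).$$
If $x=rz+sg$ and $x'=rz+sg'$ are conditionally independent, then
$$|w_p(z)|^2=\mathbb E[\langle v(x),v(x')\rangle\mid z].$$
This is the mean overlap of two perturbed maximisers, given the data. In this section $p\in(0,1)$ and the offsets $\theta_i$ are arbitrary.

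**Theorem 5.1 (The overlap floor).** For every $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta$, such that for every library and every $p$, with probability at least $1-\delta$,
$$\boxed{\,|w_p(z)|^2\ \ge\ p\,\exp\!\big(-\tfrac12(\omega+C)^2\big).\,}$$
For the library of Example 4.1, $\mathbb E|w_p(z)|^2\le2\exp(-\omega^2/2)$.

**Corollary 5.2 (The maximal rate of chaos).** For $p$-correlated standard Gaussian vectors $x,x'$ and an absolute constant $C$,
$$\mathbb E\langle v(x),v(x')\rangle\ \ge\ \frac p2\exp\!\Big(-\frac12\Big(W\sqrt{\tfrac{1-p}{1+p}}+C\Big)^2\Big).$$

Thus, to leading order in the exponent, the random energy model has the smallest overlap among unit-variance fields with a given large expected maximum. Integrating the corollary over $1-p\le1/(2+2W^2)$ in Chatterjee's identity gives $\operatorname{Var}\max_i\langle v_i,z\rangle\ge c/(1+W^2)$. For $W\ge1$ this recovers the bound of [14].

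### 5.1 Where the exponent comes from

The following reading is informal. The winner $v$ of one member owes at most about $W$ of its score to noise. A second member sees a fraction $p$ of that noise. For it, $v$ trails by at most $(1-p)W$ and fluctuates with variance $1-p^2$. The deficit is recovered with probability about
$$\exp\Big(-\frac{(1-p)^2W^2}{2(1-p^2)}\Big)=e^{-\omega^2/2}.$$

Two difficulties separate this calculation from the theorem. The rare event might occur only on atypical data. And its contribution to the overlap might be cancelled by negative overlaps elsewhere.

### 5.2 The two lemmas

Define
$$M(z)=\mathbb E[v(x)v(x)^\top\mid z],\qquad Q_p(z)=\|M(z)\|_F^2=\mathbb E[\langle v(x),v(x')\rangle^2\mid z].$$
Squared overlaps cannot cancel, so $Q_p$ isolates the first difficulty.

**Lemma 5.3 (The floor for squared overlaps).** For every $\delta\in(0,1)$ there is $C=C(\delta)$ such that, for every library and every $p$, with probability at least $1-\delta$,
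$$Q_p(z)\ge\exp\!\big(-\tfrac12(\omega+C)^2\big).$$

The proof plants the first member's winner in the data. Where $Q_p$ is small, the winner has a small component in every fixed direction, so the planting barely changes the probability that $Q_p$ is small. Planting the same vector in the second member then forces an overlap on those same data.

**Lemma 5.4 (Disagreement forces curvature).** In the positive semidefinite order,
$$M(z)-w_p(z)w_p(z)^\top\preceq\frac{2s}{r}\,\nabla w_p(z).$$

This handles cancellation. The map $w_p$ is the gradient of a convex function, and the two lemmas bound that function's curvature from below. A convex function with that much curvature cannot have a very small gradient on a set of substantial measure.

## 6. The budget, with the ensemble priced in

**Lemma 6.1 (Finitely many blocks and members).** For every library,
$$\mathbb E|\bar w-w_p(z)|^2\le\frac1m+\frac1{B-1}.$$

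**Theorem 6.2 (The ceiling on the charge).** For every $\delta\in(0,1)$ there are constants $C,C'$, depending only on $\delta$, with the following property. Put
$$K=p^{-1}\exp\!\big(\tfrac12(\omega+C)^2\big),$$
and suppose that $B\ge K$.

(i) If $m\ge K$, then with probability at least $1-\delta$ the breadth is at most $K$ and $t^2\le(W+C)^2K$.

(ii) For every $m$, with probability at least $1-\delta$,
$$t^2\le C'\min(m,K)\log N.$$

Since $\omega^2\le2\gamma\log N$, for fixed $p$ we have $K\le N^\gamma e^{O(\sqrt{\log N})}$. This matches Theorem 4.2. Part (i) also adapts to the library. If a single search has null charge about $W^2$, its bagged version has charge at most $\exp(\gamma W^2/2+O(1+W))$, however many near-copies the library holds.

**Corollary 6.3 (The affordable library).** Fix $p$ and $\delta<1/2$, and let $m,B\ge L$. Call $N$ affordable if $\mathbb P(t^2\le L)\ge1-\delta$ for every library of at most $N$ candidates. As $L\to\infty$, the largest affordable $N$ is
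$$L^{\frac{1+p}{1-p}+o(1)}.$$

With $L=\rho^2n$, half-sampling reduces the affordable library from about $\exp(\rho^2n/2)$ to $(\rho^2n)^{3+o(1)}$.

**Corollary 6.4 (When averaging is free).** Let $N\to\infty$, with $p\ge1/2$ allowed to depend on $N$.

(i) If $(1-p)\log N=O(1)$ and $B\to\infty$, then $t^2=O_P(\log N)$ for all libraries and all $m$.

(ii) If $(1-p)\log N\to\infty$, $m\to\infty$ and $B\ge2\log^2N$, then $t^2/\log N\to\infty$ in probability in Example 4.1.

In particular, Li's claim is right up to a constant when each member omits one block out of $B\ge\log N$.

**Corollary 6.5 (What the charge can buy).** If $m,B\ge K$, then with probability at least $1-\delta$ the ensemble's true Sharpe ratio is at most $\sqrt K\,|\bar\mu|$. For independent candidates with a common Sharpe ratio $\mu>0$, and $k\ge\log^2N$, it is at least $\mu\sqrt{\delta\min(m,N^\gamma)/5}$ with probability at least $1-\delta$.

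The ceiling depends on each member running the whole search. It has no analogue in terms of the mutual information used in Theorem 7.4 (ii) of [1].

**Example 6.6 (One bit per member, order $N$ for the ensemble).** In Example 4.1, let each member use its seed to draw two distinct candidates, and keep the one with the better full-sample backtest. Given the seed the choice is binary, so it carries at most $\log2$ nats about the data. As $m\to\infty$, each weight converges to a number at most $2/N$. The limit $w$ therefore has $|w|^2\le2/N$. Also, $\langle w,z\rangle$ is the average of $\max(z_i,z_j)$ over all pairs, which tends in probability to $1/\sqrt\pi$. Hence $t^2\ge(1-o_P(1))N/(2\pi)$.

## 7. Limitations and open problems

**1. The ceiling is Gaussian.** The counterexample satisfies the axioms of [1]. The upper bounds hold in the Gaussian model of §3, with known volatilities, and are not derived from those axioms alone.

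**2. The ceiling needs enough blocks.** Theorem 6.2 assumes $B\ge K$, whereas Theorem 4.2 needs only $pB\ge\log^2N$. When single periods are subsampled, the assumption holds whenever $K$ fits in the budget $\rho^2n$. For a few long blocks we have not proved the matching upper bound.

**3. Only the exponent is sharp.** The two sides of Theorem 5.1 differ by the factor $p$ and by a constant added to $\omega$. We do not know whether, for fixed $p$, the resulting factor $e^{O(\omega)}$ can be made polynomial in $\omega$. For a given backtest, Lemma 3.3 (i) with the realised breadth is the haircut to use.

## 8. Conclusion

Averaging the winners of a search leaves their expected bias in mean profit unchanged and multiplies their bias in Sharpe ratio by the square root of the ensemble's breadth. In the worst case that breadth is $N^{(1-p)/(1+p)+o(1)}$, and independent candidates attain it. An ensemble evaluated on the data that built it should be charged for its breadth.

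## Appendix A. Proofs

The letter $C$ denotes a constant that depends only on $\delta$ and may change between lines. We write $\bar\Phi$ for the standard normal tail. We use three standard facts about standard Gaussian vectors.

**(G1) Poincaré inequality and concentration.** If $f$ is $1$-Lipschitz, then $\operatorname{Var}f(g)\le1$ and $\mathbb P(f(g)>\mathbb Ef+u)\le e^{-u^2/2}$ for $u\ge0$.

**(G2) Shifts.** For a fixed vector $u$ and bounded measurable $F$,
$$\mathbb EF(g+u)=\mathbb E\big[F(g)e^{\langle u,g\rangle-|u|^2/2}\big],\qquad \mathbb EF(g)=\mathbb E\big[F(g+u)e^{-\langle u,g\rangle-|u|^2/2}\big].$$

**(G3) Hypercontractivity [17] and its reverse [18].** Let $X,Y$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $0\le\varrho<1$. For nonnegative $f_1,f_2$,
$$\|f_1\|_{1-\varrho}\|f_2\|_{1-\varrho}\le\mathbb Ef_1(X)f_2(Y)\le\|f_1\|_{1+\varrho}\|f_2\|_{1+\varrho}.$$
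In particular, for functions with values in $[0,1]$,
$$(\mathbb Ef_1\,\mathbb Ef_2)^{1/(1-\varrho)}\le\mathbb Ef_1(X)f_2(Y)\le(\mathbb Ef_1\,\mathbb Ef_2)^{1/(1+\varrho)}.$$
The upper bound also holds at $\varrho=1$, by Cauchy–Schwarz.

### Proof of Lemma 3.3

(i) Since $\bar w$ is a convex combination of the $v_i$, we have $|\langle\bar w,z\rangle|\le\max_i|\langle v_i,z\rangle|$. Apply (G1) to $\max_i\langle v_i,z\rangle$ and to $\max_i\langle v_i,-z\rangle$.

(ii) Fix $I$ and write $z=rx_I+sy$, with $y$ standard and independent of $x_I$. When the offsets are equal,
$$\langle v(x_I),z\rangle=r\max_i\langle v_i,x_I\rangle+s\langle v(x_I),y\rangle.$$
The last inner product is standard normal and independent of $x_I$. So the left side has mean $rW$ and, by (G1), variance at most $r^2+s^2=1$. Average over the members and use the convexity of the square. ∎

### Proof of Theorem 4.2

*Two members.* Let $X,X'$ be $\varrho$-correlated standard vectors in $\mathbb R^N$, with $0\le\varrho\le1$. Let $\psi(\varrho)$ be the probability that they have the same maximiser. Put
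$$U=\bar\Phi\big(\max_{i\ge2}X_i\big),\qquad U'=\bar\Phi\big(\max_{i\ge2}X_i'\big).$$
Each is distributed as the minimum of $N-1$ independent uniform variables. Hence $\mathbb EUU'\le\mathbb EU^2=2/(N(N+1))$.

Condition on the coordinates $i\ge2$, apply the upper bound in (G3) to the first coordinate, and then use Jensen's inequality:
$$\psi(\varrho)\le N\,\mathbb E(UU')^{1/(1+\varrho)}\le 2^{1/(1+\varrho)}N^{-(1-\varrho)/(1+\varrho)}.\tag{A.1}$$

*Random subsamples.* For independent subsets $I,J$, the vectors $x_I,x_J$ have correlation $\varrho=|I\cap J|/k$, whose mean is $p$. By convexity,
$$\frac{1-\varrho}{1+\varrho}\ge\gamma-\frac{2(\varrho-p)}{(1+p)^2}.$$
Hoeffding's bound for sampling without replacement [19] gives $\mathbb Ee^{\lambda(\varrho-p)}\le e^{\lambda^2/(8k)}$. Taking $\lambda=2\log N/(1+p)^2$, we get
$$\mathbb E\psi(\varrho)\le2N^{-\gamma}e^{\log^2N/(2k)}\le4N^{-\gamma}.$$
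In the expansion of $\mathbb E|\bar w|^2$, the diagonal terms contribute $1/m$ and the others at most $\mathbb E\psi(\varrho)$. This proves the first claim.

*The charge.* By Markov's inequality, with probability at least $1-\delta/2$,
$$|\bar w|^2\le\frac{10}{\delta\min(m,N^\gamma)}.$$
By Lemma 3.3 (ii), with probability at least $1-\delta/2$ we have $\langle\bar w,z\rangle\ge rW-\sqrt{2/\delta}$. Here $W\sim\sqrt{2\log N}$, so this lower bound is at least $\sqrt{p\log N}$ once $p\log N$ is large. Combining the two events proves the second claim. ∎

### Proof of Lemma 5.3

Write $Q=Q_p$. It is smooth, being a Gaussian convolution of a bounded function. Also $0<Q\le1$, because $M$ is positive semidefinite with trace one.

*Step 1: a cutoff.* Put $f=\langle v(x),v(x')\rangle^2\in[0,1]$. Differentiating the Gaussian densities gives
$$\nabla Q(z)=\frac rs\,\mathbb E[f\,(g+g')\mid z].$$
For a unit vector $e$ and $\lambda>0$, Jensen's inequality under the density $f/Q$ gives
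$$\frac{\lambda\,\mathbb E[f\langle e,g+g'\rangle\mid z]}{Q}\le\log\frac{\mathbb E[fe^{\lambda\langle e,g+g'\rangle}\mid z]}Q\le\lambda^2+\log\frac1Q.$$
Optimising over $\lambda$ yields $|\nabla Q|\le(2r/s)\,Q\sqrt{\log(1/Q)}$. So the smooth function $\Psi=\sqrt{2\log(\mathrm e/Q)}$ satisfies $|\nabla\Psi|\le\sqrt2/s$.

Suppose that $u>0$ and $\mathbb P(\Psi(z)\ge u+1)\ge\delta$. Put $q=\exp(1-u^2/2)$. We shall prove that
$$q\ge\exp\big(-\omega^2/2-C(1+\omega)\big).\tag{A.2}$$
This forces $u\le\omega+C$. Consequently $\mathbb P(\Psi\ge\omega+C+2)<\delta$, which proves the lemma.

Choose a $C^1$ function $\chi:\mathbb R\to[0,1]$ that is $0$ below $u$ and $1$ above $u+1$, with $|\chi'|\le2$. Put $\zeta=\chi\circ\Psi$. Then
$$\mathbb E\zeta(z)\ge\delta,\qquad|\nabla\zeta|\le3/s,\qquad\zeta=0\text{ and }\nabla\zeta=0\text{ on }\{Q>q\}.\tag{A.3}$$

Fix $\Delta=\Delta(\delta)\ge1$ so large that $3\int_\Delta^\infty\bar\Phi\le\delta/4$ and $5/\Delta^2\le\delta/4$. Define two shift lengths,
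$$c=\frac{rsW}{1+p},\qquad a=\frac{sW}{1+p}+5\Delta.$$
Since $\omega^2=s^2W^2/(1+p)$, they satisfy
$$c^2\le\frac{\omega^2}2,\qquad a^2+c^2\le(\omega+5\Delta)^2,\qquad rc+a=sW+5\Delta\le\sqrt2\,\omega+5\Delta.\tag{A.4}$$

*Step 2: planting in the data.* Put $y=sz-rg$. Then $x,y,g'$ are independent standard Gaussian vectors, and $z=rx+sy$. Write
$$v=v(x),\qquad\xi=\langle v,y\rangle,\qquad L_\beta=e^{\beta\xi-\beta^2/2}.$$
Given $x$, the variable $\xi$ is standard normal. Applying (G2) to $y$ conditionally on $x$,
$$\frac{d}{d\beta}\mathbb E\zeta(z+s\beta v)=s\,\mathbb E\langle\nabla\zeta(z+s\beta v),v\rangle=\mathbb E\big[s\langle\nabla\zeta(z),v\rangle L_\beta\big].\tag{A.5}$$

The factor $s\langle\nabla\zeta(z),v\rangle$ is at most $3$ in absolute value. Since $\|M\|_{\rm op}\le\sqrt Q$, (A.3) bounds its second moment:
$$s^2\,\mathbb E\big[\nabla\zeta(z)^\top M(z)\nabla\zeta(z)\big]\le9\sqrt q.$$
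For $0\le\beta\le c$, using $\mathbb EL_\beta=1$,
$$\mathbb E[L_\beta^2;\ \xi\le c+\Delta]\le e^{c^2/2+c\Delta},\qquad\mathbb E[L_\beta;\ \xi>c+\Delta]=\bar\Phi(c+\Delta-\beta).$$
Split (A.5) at $\xi=c+\Delta$, apply Cauchy–Schwarz to the first part, and integrate over $\beta\in[0,c]$. This gives
$$\big|\mathbb E\zeta(z+scv)-\mathbb E\zeta(z)\big|\le3c\,q^{1/4}e^{c^2/4+c\Delta/2}+\frac\delta4.$$

If the first term on the right exceeds $\delta/4$, then $q>(\delta/(12c))^4e^{-c^2-2c\Delta}$. Since $c^2\le\omega^2/2$, this implies (A.2). We may therefore assume that
$$\mathbb E\zeta(z+scv)\ge\delta/2.\tag{A.6}$$

*Step 3: planting in the second member.* Put $\xi'=\langle v,g'\rangle$. Let $\mathcal E$ be the event
$$|\xi|\le\Delta,\qquad|\xi'|\le\Delta,\qquad|h(x)-h(x')|\le s\Delta,\qquad\max_i\langle v_i,x\rangle\le W+\Delta.$$
Given $z$, the variables $h(x)$ and $h(x')$ are independent and identically distributed, with variance at most $s^2$ by (G1). Chebyshev's inequality, applied to the four conditions, gives
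$$\mathbb P(\mathcal E^c)\le\frac{1+1+2+1}{\Delta^2}\le\frac\delta4.$$

Shift $y$ by $cv$ and $g'$ by $av$, keeping $x$ fixed. This moves $z$ to $z+scv$, and moves $x'=rz+sg'$ to
$$x''=x'+s(rc+a)v.$$
We have $x'-x=-s^2x+rsy+sg'$. Evaluating the score of candidate $T(x)$ at $x''$ gives
$$h(x'')\ge h(x)+\langle v,x''-x\rangle=h(x)+s^2\big(W-\langle v,x\rangle\big)+s(r\xi+\xi')+5s\Delta.$$
On $\mathcal E$, therefore, $h(x'')-h(x')\ge s\Delta\ge s$.

On the other hand, $v(x'')$ is a subgradient at $x''$, so
$$h(x'')-h(x')\le s(rc+a)\langle v(x''),v\rangle.$$
Hence $\langle v(x''),v\rangle\ge1/(rc+a)$ on $\mathcal E$.

Now use (A.3), apply (G2) to $(y,g')$ conditionally on $x$, and restrict to $\mathcal E$:
$$\begin{aligned}
q&\ge\mathbb E[\zeta(z)Q(z)]=\mathbb E\big[\zeta(z)\langle v,v(x')\rangle^2\big]\\
&=\mathbb E\Big[\zeta(z+scv)\,\langle v,v(x'')\rangle^2\,e^{-c\xi-a\xi'-(a^2+c^2)/2}\Big]\\
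&\ge\frac\delta4\,(rc+a)^{-2}\,e^{-(a+c)\Delta-(a^2+c^2)/2}.
\end{aligned}$$
The last line uses $\mathbb E[\zeta(z+scv);\mathcal E]\ge\delta/4$, which follows from (A.6). By (A.4), this proves (A.2). ∎

### Proof of Lemma 5.4

Fix $z$ and put $f(y)=h(rz+sy)/s$. This function is convex and $1$-Lipschitz, with $\nabla f(y)=v(rz+sy)$ almost everywhere. For $0\le\tau<1$ define
$$f_\tau(y)=\mathbb Ef(y+\sqrt{1-\tau}\,g),\qquad H_\tau=\nabla^2f_\tau.$$
For a unit vector $e$, convexity and Gaussian integration by parts give
$$0\le e^\top H_\tau(y)e=\frac{\mathbb E[\langle\nabla f(y+\sqrt{1-\tau}\,g),e\rangle\langle g,e\rangle]}{\sqrt{1-\tau}}\le\frac1{\sqrt{1-\tau}}.$$
Hence $H_\tau^2\preceq(1-\tau)^{-1/2}H_\tau$.

Let $Z_\tau$ be a standard Brownian motion. The process $\nabla f_\tau(Z_\tau)$ is a bounded martingale with terminal value $\nabla f(Z_1)$. By Itô's formula its differential is $H_\tau(Z_\tau)\,dZ_\tau$. The semigroup property gives $\mathbb EH_\tau(Z_\tau)=H_0(0)$. By the Itô isometry,
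$$\operatorname{Cov}(\nabla f(Z_1))=\int_0^1\mathbb E\big[H_\tau(Z_\tau)^2\big]\,d\tau\preceq H_0(0)\int_0^1\frac{d\tau}{\sqrt{1-\tau}}=2H_0(0).$$
The left side is $M(z)-w_p(z)w_p(z)^\top$. Finally, $\nabla f_0(y)=w_p(z+sy/r)$, so $H_0(0)=(s/r)\nabla w_p(z)$. ∎

### Proof of Theorem 5.1 and Corollary 5.2

Write $w=w_p$. It is the gradient of the smooth convex function $F(z)=r^{-1}\mathbb E_gh(rz+sg)$.

Let $0<\varepsilon\le1$, and suppose that the open set $S=\{z:|w(z)|<\varepsilon\}$ has Gaussian measure at least $\delta$. It suffices to prove
$$\varepsilon^2\ge p\exp\big(-\omega^2/2-C(1+\omega)\big).\tag{A.7}$$
Indeed, (A.7) fails for $\varepsilon^2=p\exp(-(\omega+C')^2/2)$ when $C'=C'(\delta)$ is large, so that choice of $S$ has measure less than $\delta$.

Put $\eta=s/(2+\omega)$ and write $z=\sqrt{1-\eta^2}\,z_0+\eta\tilde g$, with $z_0,\tilde g$ independent standard vectors. We bound from both sides the Frobenius norm of
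$$A(z_0)=\mathbb E[\mathbf 1_S(z)M(z)\mid z_0].$$

*Upper bound.* Define
$$F_S(z)=\sup_{y\in S}\{F(y)+\langle w(y),z-y\rangle\}.$$
This function is convex and $\varepsilon$-Lipschitz, and it equals $F$ on $S$. Its distributional Hessian is a positive semidefinite measure, which on the open set $S$ has density $\nabla w$. Convolving with a Gaussian and integrating by parts gives
$$0\preceq\mathbb E[\mathbf 1_S(z)\nabla w(z)\mid z_0]\preceq\eta^{-1}\,\mathbb E[\nabla F_S(z)\,\tilde g^\top\mid z_0].$$
By Bessel's inequality, applied to each row, the right side has Frobenius norm at most $\varepsilon/\eta$.

The Frobenius norm is monotone on positive semidefinite matrices, and $\|ww^\top\|_F\le\varepsilon^2$ on $S$. Lemma 5.4 therefore gives, for every $z_0$,
$$\|A(z_0)\|_F\le\frac{2s}r\cdot\frac\varepsilon\eta+\varepsilon^2\le\frac{(5+2\omega)\,\varepsilon}r.\tag{A.8}$$

*Lower bound.* Put $p'=p(1-\eta^2)$. Then
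$$x=rz+sg=\sqrt{p'}\,z_0+\sqrt{1-p'}\,\hat g,\qquad\hat g=\frac{r\eta\tilde g+sg}{\sqrt{1-p'}}.$$
The vector $\hat g$ is standard and independent of $z_0$. Its correlation with $\tilde g$ is
$$\varrho=\frac{r\eta}{\sqrt{1-p'}}\le\frac\eta s=\frac1{2+\omega}.$$

Take two copies $(z^{(1)},x^{(1)})$ and $(z^{(2)},x^{(2)})$ of $(z,x)$, independent given $z_0$. Then
$$\|A(z_0)\|_F^2=\mathbb E\big[\mathbf 1_S(z^{(1)})\mathbf 1_S(z^{(2)})\,\langle v(x^{(1)}),v(x^{(2)})\rangle^2\mid z_0\big].$$
The product of indicators is a function of the two copies of $\tilde g$, with mean $\mathbb P(z\in S\mid z_0)^2$. The squared overlap is a function of the two copies of $\hat g$, with mean $Q_{p'}(z_0)$, computed with the same offsets $\theta_i$. Since $1/(1-\varrho)\le1+1/(1+\omega)$, the lower bound in (G3) gives
$$\|A(z_0)\|_F^2\ge\big(\mathbb P(z\in S\mid z_0)^2\,Q_{p'}(z_0)\big)^{1+1/(1+\omega)}.\tag{A.9}$$

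Let $\omega'$ be the value of $\omega$ at $p'$. The map $p\mapsto(1-p)/(1+p)$ is $2$-Lipschitz on $[0,1]$, and $s^2W^2\le2\omega^2$. Hence
$$\omega'^2\le\omega^2+2\eta^2W^2\le\omega^2+4.$$
By Lemma 5.3 at level $\delta/4$, we have $Q_{p'}(z_0)\ge\exp(-(\omega+C)^2/2)$ with probability at least $1-\delta/4$. Since $\mathbb P(z\in S)\ge\delta$, we also have $\mathbb P(z\in S\mid z_0)\ge\delta/2$ with probability at least $\delta/2$.

Some $z_0$ satisfies both inequalities. At that point (A.9) gives
$$\|A(z_0)\|_F^2\ge\exp\big(-\omega^2/2-C(1+\omega)\big).$$
Comparing with (A.8) proves (A.7).

*Sharpness.* In Example 4.1, $\mathbb E|w_p|^2=\psi(p)$. By (A.1) and $W^2\le2\log N$, this is at most $2N^{-\gamma}\le2e^{-\omega^2/2}$.

*The corollary.* The expected overlap equals $\mathbb E|w_p(z)|^2$. Apply the theorem with $\delta=1/2$. ∎

### Proof of Lemma 6.1

Put $g_I=(x_I-rz)/s$. Computing covariances shows that the family $(g_I)$ is independent of $z$ and that each $g_I$ is standard. The correlation of $g_I$ and $g_J$ is
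$$c_{IJ}=\frac{|I\cap J|/k-p}{1-p}\in[-1,1].$$
For independent uniform $I,J$, the size $|I\cap J|$ is hypergeometric, with mean $pk$ and variance $k^2(1-p)^2/(B-1)$. So $\mathbb Ec_{IJ}=0$ and $\mathbb Ec_{IJ}^2=1/(B-1)$.

Fix $z$, and expand the centred function $\phi(g)=v(rz+sg)-w_p(z)$ in Hermite polynomials. Let $\alpha_d\ge0$ be the squared norm of its part of degree $d$, so that $\sum_{d\ge1}\alpha_d\le1$. For two distinct members,
$$\mathbb E\langle\phi(g_I),\phi(g_J)\rangle=\sum_{d\ge1}\alpha_d\,\mathbb Ec_{IJ}^d\le\mathbb Ec_{IJ}^2=\frac1{B-1}.$$
The diagonal terms in $\mathbb E|\bar w-w_p(z)|^2$ contribute at most $1/m$. ∎

### Proof of Theorem 6.2

(i) Let $1/K_0$ be the floor of Theorem 5.1 at level $\delta/3$. Choose $C$ so that $K\ge36K_0/\delta$ and $C\ge\sqrt{2\log(6/\delta)}$.

If $m,B\ge K$, Lemma 6.1 gives $\mathbb E|\bar w-w_p|^2\le3/K$. Hence
$$\mathbb P\Big(|\bar w-w_p|^2>\frac1{4K_0}\Big)\le\frac{12K_0}K\le\frac\delta3.$$
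Outside an event of probability $2\delta/3$, we therefore have $|\bar w|^2\ge1/(4K_0)\ge1/K$. Lemma 3.3 (i), at level $\delta/3$, bounds $|\langle\bar w,z\rangle|$ by $W+C$.

(ii) For $m\ge K$, use (i) and $W^2\le2\log N$. For $m<K$, note that $\bar w$ is one of at most $N^m$ fixed vectors. A union bound over their directions gives $t^2\le2m\log N+2\log(2/\delta)$ with probability at least $1-\delta$. ∎

### Proof of Corollaries 6.3–6.5

*Corollary 6.3.* Fix $0<\epsilon<1$. If $N\le L^{1/\gamma-\epsilon}$, then $K\le L^{1-\gamma\epsilon+o(1)}$. For large $L$ this is at most $B$, and Theorem 6.2 (ii) gives $t^2\le L$ with probability at least $1-\delta$.

Conversely, take Example 4.1 with $N=\lceil L^{1/\gamma}\rceil$. For large $L$ we have $k\ge pL\ge\log^2N$. Theorem 4.2 then gives $t^2\ge(\delta p/10)L\log N>L$ with probability at least $1-\delta>\delta$. So neither this $N$ nor any larger one is affordable.

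*Corollary 6.4.* We have $(1-p)/2\le\gamma\le1-p$. In case (i), $\omega$ is bounded, so $K$ is bounded for each $\delta$ and Theorem 6.2 (ii) applies. In case (ii), $\min(m,N^\gamma)\to\infty$ and Theorem 4.2 applies for each $\delta$.

*Corollary 6.5.* The true Sharpe ratio is $\bar\mu/|\bar w|$, so the upper bound is Theorem 6.2 (i). A common $\mu$ changes no member's selection. The lower bound therefore follows from the bound on $\mathbb E|\bar w|^2$ in Theorem 4.2 and Markov's inequality. ∎
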